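# Optimal Distributed Tracking of the Central Energy Dispatch from Satisfaction Feedback Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prosumers with renewable generators can reduce their dependence on the main grid by sharing energy with their neighbors. We study how closely they can follow a clairvoyant central dispatcher when generation and demand fluctuate and each node observes only the satisfaction levels in its neighborhood. Let $M$ bound the total generation plus demand in a round, and let $V_T$ be their total variation over $T$ rounds. We propose a deterministic, always feasible algorithm whose grid consumption exceeds the dispatcher's by $\tilde{\mathcal O}(M+\sqrt{MTV_T})$ on every network. It needs no knowledge of $M$, $V_T$, or the graph beyond one hop. The bound does not depend on the relative sizes of the nodes, and it is polylogarithmic in the degree. We also determine the minimax regret on every connected graph of diameter $D\ge7$ when unlimited local messages are allowed. For a variation budget $V\le MT$, it is $\tilde\Theta(M+\min\{\sqrt{MTV},DV\})$. Thus, up to logarithmic factors, disclosing more than satisfaction levels brings no benefit unless $V<MT/D^2$. Given the number of nodes $N$, our algorithm also achieves $\tilde{\mathcal O}(M+NV_T)$, which makes it minimax optimal over $N$-node networks, up to logarithmic factors, for every variation budget.

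## I. Introduction

Small solar and wind generators rarely produce what their owners need at the moment they need it. Sharing among nearby distributed energy resources (DERs) reduces both the resulting waste and the energy bought from the main grid. A central dispatcher could compute the best exchange, but it would need timely access to every household's generation and load.

Cheng, Tsetis, and Maghsudi [1] proposed a model that avoids this disclosure. Each node splits its generation among its neighbors and learns only which fraction of each neighbor's demand was met. Their stated purpose is to minimize the energy drawn from the main grid. Their guarantees, however, concern the regret of each node with the other nodes' actions held fixed. Such regret can be zero while the network wastes a constant fraction of its generation (Proposition 1). The reason is that a distant surplus can be used only if a whole chain of nodes changes its allocation.

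We therefore ask how much the network as a whole must lose against a central dispatcher, and how much of that loss is caused by the restricted feedback.

### A. Related Work

The meta algorithm in [1] has a per-node dynamic regret bound of $\tilde{\mathcal O}(T^{3/4}(1+P_T)^{1/2})$, where $P_T$ is the path length of the comparators. It builds on non-stationary bandit convex optimization [2]; see [3] for more recent rates. These results concern a single decision maker's loss.

Under a variation budget $V$, restarted gradient descent has dynamic regret of order $T^{2/3}V^{1/3}$ [4]. Accelerated tracking is studied in [5] for strongly convex losses. Reference [6] obtains error $\mathcal O(\delta^{2/3})$ for smooth convex losses that change by at most $\delta$ per round, using a momentum coefficient computed from the norm of the entire step. Applied to a smoothed version of our loss, that method gives error of order $\sqrt\delta$. However, the smoothing must be tuned to $\delta$, the momentum is a global quantity, and the constants depend on the degrees and the node sizes.

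With constant data, our problem is fractional bipartite $b$-matching. Proportional allocation solves it to accuracy $\varepsilon$ in $\tilde{\mathcal O}(\varepsilon^{-2})$ distributed rounds [7], and stateless methods exist for general positive linear programs [8]. Area convexity gives $\tilde{\mathcal O}(\varepsilon^{-1})$ iterations [9], [10]. Recently, [11] obtained $\mathcal O(\varepsilon^{-1}\log\Delta)$ local rounds for fractional bipartite matching with maximum degree $\Delta$. Rerunning such a solver on snapshots suggests a $\sqrt{TV}$ rate, provided that $V$ is known and the nodes exchange solver variables about frozen data. Neither is available in the model of [1]. Our lower bound is a dynamic form of the classical locality argument behind the $\Omega(1/\varepsilon)$ round bound [12].

Our algorithm uses smoothing [13], heavy-ball momentum [14], optimistic steps [15], multiplicative per-coordinate step sizes [16], and momentum restarts [17]. Its analysis is related to coin betting [18], to learning the increments of an iterate [19], and to passivity arguments in flow control [20]. The new ingredient is a pair of local adaptation rules under which acceleration survives although every edge has its own time-varying step size.

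### B. Contributions

- We bound the excess grid consumption in every round, simultaneously for all time scales (Theorem 1). This gives network regret $\tilde{\mathcal O}(M+\sqrt{MTV_T})$ with no constraint violation and no tuning to the drift. With constant data, the regret is polylogarithmic in $T$.
- When $N$ is known, the same algorithm also achieves $\tilde{\mathcal O}(M+NV_T)$ (Theorem 2).
- We prove a lower bound on every graph of diameter at least seven, valid for randomized policies with unlimited local messages (Theorem 3). It determines the minimax regret up to logarithmic factors (Corollary 2).

Table I compares the guarantees.

**Table I. Comparison with earlier guarantees.**

| Reference | Benchmark | Feedback | Distributed | Guarantee |
|---|---|---|---|---|
| [1] | Deviation of one node | Satisfaction levels | Yes | $\tilde{\mathcal O}(T^{3/4}(1+P_T)^{1/2})$ |
| [4] | Per-round optimum | Noisy gradient | No | $\mathcal O(T^{2/3}V^{1/3})$, known $V$ |
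| [6] with smoothing | Per-round optimum | Gradient | No | $\mathcal O(\sqrt\delta)$ per round, known $\delta$ |
| [11] | Static optimum | Messages | Yes | Error $\mathcal O(\log\Delta/t)$ after $t$ rounds |
| Theorem 1 | Per-round optimum | Satisfaction levels | Yes | $\tilde{\mathcal O}(M+\sqrt{MTV_T})$, unknown $V_T$ |

Section II states the problem, and Section III presents the algorithm and its guarantees. Section IV gives the lower bound, and Section V concludes. The proofs are in the Appendix.

## II. Problem Formulation

We use the network and the feedback of [1]. Let $\mathcal G$ be a connected graph on $\mathcal N=\{1,\dots,N\}$ with maximum degree $\Delta$ and diameter $D$. The set $\tilde{\mathcal N}_i$ consists of node $i$ and its neighbors. In round $t$, node $i$ generates $d_{i,t}\ge0$ and demands $l_{i,t}\ge0$.

Node $i$ chooses shares $x_{i,t}$ in the probability simplex $\mathcal X_i$ on $\tilde{\mathcal N}_i\cup\{0\}$. It delivers $d_{i,t}x_{i,t}(j)$ to node $j$, and coordinate $0$ is the share it leaves unused. Hence a node never distributes more than it generates. For a joint action $x$, the energy received by $j$ and the realized satisfaction level are
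$$
y_{j,t}(x)=\sum_{i\in\tilde{\mathcal N}_j}d_{i,t}x_i(j),\qquad s_{j,t}=\min\Big\{\frac{y_{j,t}}{l_{j,t}},1\Big\},\tag{1}
$$
where $y_{j,t}=y_{j,t}(x_t)$, and $s_{j,t}=1$ if $l_{j,t}=0$. After acting, node $i$ observes $s_{j,t}$ for $j\in\tilde{\mathcal N}_i$.

**Assumption 1.** There is $M>0$ such that $\|d_t\|_1+\|l_t\|_1\le M$ for all $t$.

The data are otherwise arbitrary. They may be correlated across nodes and may depend on past actions. The energy drawn from the main grid is
$$
F_t(x)=\sum_{j\in\mathcal N}\big(l_{j,t}-y_{j,t}(x)\big)^+ .\tag{2}
$$

### A. Performance Metric

A clairvoyant dispatcher attains $F_t^*=\min_xF_t(x)$ in every round. We define the excess and the network regret as
$$
E_t=F_t(x_t)-F_t^*,\qquad R_T=\sum_{t=1}^TE_t .\tag{3}
$$
The wasted generation equals $F_t(x_t)+\|d_t\|_1-\|l_t\|_1$, so $E_t$ is also the avoidable waste. We measure non-stationarity by
$$
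v_t=\|d_t-d_{t-1}\|_1+\|l_t-l_{t-1}\|_1,\qquad V(t_0,t_1)=\sum_{t_0<t\le t_1}v_t,\tag{4}
$$
with $v_1=0$ and $V_T=V(0,T)\le 2MT$. For $1\le t_0\le t_1$ and every $x$,
$$
|F_{t_1}(x)-F_{t_0}(x)|\le V(t_0,t_1).\tag{5}
$$

In [1], node $i$ minimizes its regret for the loss $f_{i,t}=1-|\tilde{\mathcal N}_i|^{-1}\sum_{j\in\tilde{\mathcal N}_i}s_{j,t}$. That criterion does not control (3).

**Proposition 1.** There is a four-node network with constant data and a constant joint action for which every node minimizes $f_{i,t}$ over its own actions in every round, yet $R_T=T$.

*Proof.* See Appendix B.

## III. Proposed Solution

We first present an algorithm that knows only the horizon. We then show how knowledge of $N$ improves it for slowly varying data. Throughout, $C$ and $c$ denote positive absolute constants that may change between occurrences, and
$$
\ell=\ln\big(8(\Delta+2)T^2\big).
$$
The notation $\tilde{\mathcal O}$ and $\tilde\Theta$ hides powers of $\ell$ only.

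### A. Self-Tuned Inertial Sharing

Algorithm 1 describes Self-Tuned Inertial Sharing (STIS). Products and quotients of vectors are taken coordinatewise. For a positive vector $a$, let
$$
\mathcal P_a(z)=\arg\min_{u\in\mathcal X_i}\sum_j\frac{(u(j)-z(j))^2}{a(j)} .
$$
At node $i$, the vector $p_t$ collects the prices $p_{j,t}$ for $j\in\tilde{\mathcal N}_i\cup\{0\}$. Coordinate $0$ always has $p_{0,t}=q_{0,t}=0$.

---

**Algorithm 1: STIS for node $i$** (the index $i$ is omitted from $x,w,\pi,\chi,m,a,A,\gamma$)

**Input:** horizon $T$ and memory $K\in\{1,\dots,T\}$, with default $K=T$.

**Initialize:** $\rho=1/K$, $\epsilon=1/(4T^2)$, $\epsilon_i=\epsilon/(|\tilde{\mathcal N}_i|+1)$, any $w_0\in\mathcal X_i$, $m_0=0$, $a_1(j)=\epsilon_i$, $\beta_{j,1}=\epsilon$, and $p_{j,0}=0$.

**For** $t=1,\dots,T$:

1. Play
$$x_t=\mathcal P_{a_t}\big(w_{t-1}+a_t(m_{t-1}+p_{t-1})\big).\tag{6}$$
2. Observe $s_{j,t}$ for $j\in\tilde{\mathcal N}_i$, and set
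$$p_{j,t}=\min\Big\{1,\frac{1-s_{j,t}}{\beta_{j,t}}\Big\},\qquad q_{j,t}=(p_{j,t}-p_{j,t-1})^2.\tag{7}$$
3. Correct the step:
$$w_t=\mathcal P_{a_t}\big(w_{t-1}+a_t(m_{t-1}+p_t)\big),\qquad \pi_t=\frac{w_t-w_{t-1}}{a_t}.\tag{8}$$
4. Reset large momenta:
$$\chi_t(j)=\mathbf 1\{|\pi_t(j)|>8\},\qquad m_t=(1-\chi_t)\pi_t.\tag{9}$$
5. With $A_t=\sum_ja_t(j)$ and $\gamma_t(j)=(q_{j,t}+A_t+\rho)/8$, update the step sizes:
$$a_{t+1}=a_t+\chi_ta_t-\gamma_t(a_t-\epsilon_i).\tag{10}$$
6. For $j\in\tilde{\mathcal N}_i$, update the smoothing widths:
$$\beta_{j,t+1}=\beta_{j,t}+\tfrac18\big[q_{j,t}\beta_{j,t}-(\beta_{j,t}+\rho)(\beta_{j,t}-\epsilon)\big].\tag{11}$$

---

The quantities $p_{j,t}$ and $\beta_{j,t}$ depend only on the history of $s_{j,t}$. All nodes in $\tilde{\mathcal N}_j$ therefore compute the same values without further messages.

The price $p_{j,t}$ is a smoothed indicator of shortage, and each node accelerates its shares toward neighbors with high prices. When the momentum on an edge becomes large, the node discards it and roughly doubles that edge's step size. When a price oscillates, the step sizes leading to it shrink and its smoothing width grows. In the analysis, the discarded momentum pays for the larger step size, and the oscillation pays for the larger width. Each node balances this account separately, so no stability condition couples the parameters of different nodes.

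#### 1) Performance Guarantees

**Theorem 1.** Let Assumption 1 hold. For every $t\le T$ and every integer $1\le k\le\min\{t,K\}$, STIS satisfies
$$
E_t\le C\Big(\frac{\ell^2M}{k}+V(t-k,t)\Big).\tag{12}
$$
With $K=T$, its network regret satisfies
$$
R_T\le C\big(\ell^3M+\ell\sqrt{MTV_T}\big).\tag{13}
$$

*Proof.* See Appendix C.

**Remark 1.** By (5), a central dispatcher whose data are $k$ rounds old guarantees excess at most $2V(t-k,t)$. With $K=T$, inequality (12) matches this guarantee up to a constant factor and an additive $\tilde{\mathcal O}(M/k)$, for all $k$ at once. In particular, $k$ rounds after the last disturbance, the excess is $\tilde{\mathcal O}(M/k)$ regardless of the earlier history.

### B. Finite Memory for Slowly Varying Systems

When $V_T$ is very small, the bound (13) can be improved. A shorter memory $K$ makes the step sizes decay geometrically after a disturbance. It suffices to keep them for about as long as a correction needs to traverse a chain of $N$ nodes.

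#### 1) Performance Guarantees

**Theorem 2.** There is an absolute constant $C_0\ge1$ such that, under Assumption 1, STIS with $K=\min\{T,\lceil C_0\ell N\rceil\}$ satisfies
$$
R_T\le C\Big(\ell^3M+\ell^2\min\big\{\sqrt{MTV_T},\,NV_T\big\}\Big).\tag{14}
$$

*Proof.* See Appendix D.

The transfers themselves also change little over time.

**Corollary 1.** For the respective choices of $K$, the bounds (13) and (14) also hold for the total ramping $\sum_{t=2}^T\sum_i\|d_{i,t}x_{i,t}-d_{i,t-1}x_{i,t-1}\|_1$.

*Proof.* See Appendix E.

**Remark 2.** Node $i$ stores $\mathcal O(|\tilde{\mathcal N}_i|)$ numbers and computes two simplex projections per round. It runs no pool of experts.

## IV. Fundamental Limits

To separate the cost of locality from the cost of the restricted feedback, we consider a much larger class of policies.

**Definition 1.** A policy is *local* if $x_{i,t}$ is a function of a shared random seed and of the data $(d_{j,t'},l_{j,t'})$ with $t'\le t$ and $\operatorname{dist}(i,j)\le2(t-t'+1)$. The function may depend on $\mathcal G$, $M$, $T$, and the variation budget.

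Thus the nodes may forward everything they know over two hops per round. Every policy that uses only satisfaction feedback is local. Indeed, what a node observes in a round depends only on that round's data and actions within distance two.

**Theorem 3.** Let $\mathcal G$ have diameter $D\ge7$, and let $0\le V\le MT$. For every local policy, there is a data sequence satisfying Assumption 1 and $V_T\le V$ such that
$$
\mathbb E[R_T]\ge c\Big(M+\min\big\{\sqrt{MTV},\,DV\big\}\Big).\tag{15}
$$

*Proof.* See Appendix F.

**Corollary 2.** Consider the data sequences that satisfy Assumption 1 and $V_T\le V$, where $V\le MT$.

1. On every connected graph with $D\ge7$, the minimax regret of local policies is $\tilde\Theta(M+\min\{\sqrt{MTV},DV\})$. If $V\ge MT/D^2$, STIS with $K=T$ attains it.
2. In the worst case over connected graphs with $N\ge8$ nodes, the minimax regret is $\tilde\Theta(M+\min\{\sqrt{MTV},NV\})$. This holds both for local policies and for policies restricted to satisfaction feedback.

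*Proof.* See Appendix G.

## V. Conclusion

We determined, up to logarithmic factors, how much a network of prosumers must lose against a clairvoyant dispatcher. If a fraction $\nu\in[D^{-2},1]$ of the generation and demand changes per round on average, the long-run minimax loss is a fraction of order $\sqrt\nu$. One algorithm attains this rate from satisfaction levels alone, without knowing $\nu$.

Several questions remain. On graphs with $D\ll N$ and for $V<MT/D^2$, we do not know whether satisfaction feedback can attain the rate $DV$. We have not optimized the constants or the logarithmic factors, and we have not evaluated the algorithm numerically. Storage and power-flow constraints are natural extensions of the model.

## Appendix

### A. Auxiliary Results

A dot denotes a backward difference, $\dot z_t=z_t-z_{t-1}$. We write $\|z\|_a^2=\sum_ja(j)z(j)^2$. For a fixed node, let
$$
e_t=x_t-w_t,\qquad X_t=\sum_j\chi_t(j)a_t(j),\qquad Z_t=\sum_jq_{j,t}\,a_t(j).
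$$
The optimality condition of the projection in (8) is
$$
\langle p_t,u-w_t\rangle\le\langle\pi_t-m_{t-1},u-w_t\rangle\quad\text{for all }u\in\mathcal X_i.\tag{16}
$$

**Lemma 1 (Ranges).** At every node and in every round:

1. $a_t\ge\epsilon_i$, $A_t\le2$, $\gamma_t\le\frac12$, and $a_t/2\le a_{t+1}\le2a_t$.
2. $\epsilon\le\beta_{j,t}\le2$ and $\beta_{j,t+1}\le\frac98\beta_{j,t}$.
3. $\|m_t\|_\infty\le8$, $\|\pi_t\|_\infty\le17$, and $\|\dot w_t\|_1\le17A_t$.
4. $\|e_t\|_{1/a_t}^2\le Z_t\le A_t$ and $\|e_t\|_1\le A_t$. For $t\ge2$, $\|\dot x_t\|_1\le20A_t$.

*Proof.* We prove the first two claims by induction. If $A_t\le2$, then $\gamma_t\le\frac12$, so (10) gives $\max\{\epsilon_i,a_t/2\}\le a_{t+1}\le2a_t$. Summing (10) over the coordinates yields
$$
A_{t+1}-A_t\le X_t-\tfrac18\big[Z_t+A_t(A_t+\rho)\big]+\tfrac\epsilon2.\tag{17}
$$
By (9), $8X_t\le\|\dot w_t\|_1\le2$. Also, $A-A^2/8\le\frac32$ on $[0,2]$. Hence $A_{t+1}\le2$.

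By (11), $\epsilon\le\beta_{j,t+1}\le\frac98\beta_{j,t}$. Moreover, $\beta_{j,t+1}\le\beta_{j,t}(9+\epsilon-\beta_{j,t})/8$, which is at most $2$ when $\beta_{j,t}\le2$.

For the third claim, $\|m_t\|_\infty\le8$ by (9). Thus $z=m_{t-1}+p_t$ has coordinates in $[-8,9]$. The projection in (8) has the form
$$
\pi_t(j)=\max\{z(j)-\lambda,\,-w_{t-1}(j)/a_t(j)\},
$$
where $\lambda$ is any number for which $\sum_ja_t(j)\pi_t(j)=0$. This sum is continuous in $\lambda$, nonnegative at $\lambda=-8$, and nonpositive at $\lambda=9$. We can therefore take $\lambda\in[-8,9]$, and the claim follows.

Finally, $\mathcal P_{a_t}$ is nonexpansive in $\|\cdot\|_{1/a_t}$. Comparing (6) and (8) gives $\|e_t\|^2_{1/a_t}\le Z_t\le A_t$. By the Cauchy–Schwarz inequality, $\|e_t\|_1\le A_t$. Hence $\|\dot x_t\|_1\le17A_t+A_t+A_{t-1}\le20A_t$. ∎

The next two lemmas assign one potential to each producer and one to each consumer. The terms that couple them cancel when summed over the network.

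**Lemma 2 (Producer potential).** For a fixed node, let
$$
W_t=\tfrac12\|m_t\|_{a_{t+1}}^2+32A_{t+1}+\langle p_t,e_t\rangle+Z_t .
$$
Then $15A_t\le W_t\le98A_t$. For $t\ge2$,
$$
\dot W_t\le\langle p_t,\dot x_t\rangle-A_{t-1}(A_{t-1}+\rho)+16\epsilon .
$$

*Proof.* If $m_t(j)\ne0$, then $\chi_t(j)=0$, and so $a_{t+1}(j)\le a_t(j)$. The four terms of $W_t$ therefore lie in $[0,32A_t]$, $[16A_t,64A_t]$, $[-A_t,A_t]$, and $[0,A_t]$. This proves the first claim.

Taking $u=w_{t-1}$ in (16) gives
$$
\begin{aligned}
\langle p_t,\dot w_t\rangle&\ge\langle\pi_t-m_{t-1},a_t\pi_t\rangle\ge\tfrac12\|\pi_t\|_{a_t}^2-\tfrac12\|m_{t-1}\|_{a_t}^2\\
&\ge\tfrac12\|m_t\|_{a_{t+1}}^2-\tfrac12\|m_{t-1}\|_{a_t}^2+32X_t,
\end{aligned}
$$
because $\pi_t(j)^2>64$ on every reset coordinate. By (17),
$$
32X_t\ge32(A_{t+1}-A_t)+4Z_t+4A_t(A_t+\rho)-16\epsilon .
$$
Since $a_{t-1}\le2a_t$, Lemma 1 gives $\langle\dot p_t,e_{t-1}\rangle\le\sqrt{2Z_tZ_{t-1}}\le Z_t/2+Z_{t-1}$. Therefore,
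$$
\langle p_t,\dot e_t\rangle\ge\langle p_t,e_t\rangle-\langle p_{t-1},e_{t-1}\rangle-Z_t/2-Z_{t-1}.
$$
Combining these inequalities with $\dot x_t=\dot w_t+\dot e_t$, we obtain
$$
\langle p_t,\dot x_t\rangle\ge\dot W_t+\tfrac52Z_t+4A_t(A_t+\rho)-16\epsilon .
$$
The claim follows from $A_t\ge A_{t-1}/2$. ∎

**Lemma 3 (Consumer potential).** Fix a node $j$ and omit its index. Let
$$
b_t=\beta_tl_t,\qquad h_t(p)=p(l_t-y_t)+\tfrac12b_t(1-p^2),\qquad U_t=h_t(p_t)+b_t+\tfrac14b_tq_t .
$$
Then $h_t(p_t)\ge(l_t-y_t)^+$ and $b_t\le U_t-(l_t-y_t)^+\le2b_t$. For $t\ge2$,
$$
\dot U_t\le-p_t\dot y_t-\tfrac18b_{t-1}(\beta_{t-1}+\rho)+5|\dot l_t|+\epsilon l_{t-1}.
$$

*Proof.* By (7), $p_t$ maximizes $h_t$ on $[0,1]$, including when $l_t=0$. Comparing with $p\in\{0,1\}$ gives $h_t(p_t)\ge(l_t-y_t)^+$. Also, $h_t(p_t)\le(l_t-y_t)^++b_t/2$. The bounds on $U_t$ follow.

By strong concavity, $h_{t-1}(p_{t-1})\ge h_{t-1}(p_t)+\frac12b_{t-1}q_t$. Hence
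$$
h_t(p_t)-h_{t-1}(p_{t-1})\le|\dot l_t|-p_t\dot y_t+\tfrac12(\dot b_t)^+-\tfrac12b_{t-1}q_t .
$$
Since $\dot b_t=l_{t-1}\dot\beta_t+\beta_t\dot l_t$, equation (11) and Lemma 1 give
$$
\begin{aligned}
\dot b_t&\le\tfrac18b_{t-1}q_{t-1}-\tfrac18b_{t-1}(\beta_{t-1}+\rho)+\epsilon l_{t-1}+2|\dot l_t|,\\
\tfrac12(\dot b_t)^+&\le\tfrac1{16}b_{t-1}q_{t-1}+|\dot l_t|,\\
\tfrac14b_tq_t&\le\tfrac9{32}b_{t-1}q_t+\tfrac12|\dot l_t| .
\end{aligned}
$$
In the resulting bound on $\dot U_t$, the coefficient of $b_{t-1}q_{t-1}$ is $\frac18+\frac1{16}-\frac14<0$. The coefficient of $b_{t-1}q_t$ is $\frac9{32}-\frac12<0$. Dropping both terms proves the claim. ∎

We now define
$$
S_t=\sum_i\big(d_{i,t}A_{i,t}+l_{i,t}\beta_{i,t}\big),\qquad J_t=\sum_i\big(U_{i,t}+d_{i,t}W_{i,t}\big)-F_t^*,
$$
and $\tilde V(t_0,t_1)=V(t_0,t_1)+(t_1-t_0)\epsilon M$. We have $S_t\le2M$ and $E_t\le M$. Thus Lemmas 2 and 3 give
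$$
E_t+S_t\le J_t\le E_t+98S_t\le197M.\tag{18}
$$

**Lemma 4 (Dissipation).** For $1\le t_0\le t_1\le T$,
$$
\max\Big\{J_{t_1},\ \frac18\sum_{t=t_0}^{t_1}\Big(\frac{S_t^2}{M}+\rho S_t\Big)\Big\}\le J_{t_0}+200\,\tilde V(t_0,t_1).
$$

*Proof.* Let $t\ge2$. Since $0\le W_{i,t}\le196$,
$$
d_{i,t}W_{i,t}-d_{i,t-1}W_{i,t-1}\le d_{i,t-1}\dot W_{i,t}+196|\dot d_{i,t}| .
$$
By (1),
$$
\sum_jp_{j,t}\dot y_{j,t}\ge\sum_id_{i,t-1}\langle p_t,\dot x_{i,t}\rangle-\|\dot d_t\|_1 .
$$
By (5), $|F_t^*-F^*_{t-1}|\le v_t$. By the Cauchy–Schwarz inequality, $\sum_i(d_{i,t}A_{i,t}^2+l_{i,t}\beta_{i,t}^2)\ge S_t^2/M$ in every round. Summing Lemmas 2 and 3 over the nodes therefore yields
$$
\dot J_t\le198v_t+16\epsilon M-\tfrac18\big(S_{t-1}^2/M+\rho S_{t-1}\big).
$$
Summing over $t_0<t\le t_1$ gives
$$
J_{t_1}+\frac18\sum_{t=t_0}^{t_1-1}\big(S_t^2/M+\rho S_t\big)\le J_{t_0}+200\,\tilde V(t_0,t_1).
$$
The claim follows because $S_{t_1}^2/M+\rho S_{t_1}\le3S_{t_1}\le3J_{t_1}$. ∎

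Lemma 4 controls the step sizes and the smoothing widths. The next lemma shows that they, in turn, control the excess.

**Lemma 5 (Excess on a window).** Let $I=\{t_0+1,\dots,t_1\}$ with $t_0\ge1$ and $1\le k=t_1-t_0\le K$. Let $\tau\in I$, and let $u$ minimize $F_\tau$. Put
$$
\Gamma=\sum_id_{i,\tau}\|u_i-x_{i,\tau}\|_1,\qquad \Sigma=\sum_{t\in I}S_t,\qquad V=V(t_0,t_1),\qquad B=\Gamma+\Sigma+V .
$$
Then $\sum_{t\in I}E_t\le C_1(\ell B+kV)$ for an absolute constant $C_1\ge1$.

*Proof.* **Step 1: Trimming the comparator.** By Lemma 1,
$$
\sum_j\big(|\dot y_{j,t}|+|\dot l_{j,t}|\big)\le v_t+20S_t.\tag{19}
$$
If $q_{j,t}>0$, then $j$ has a positive price in round $t-1$ or in round $t$, so it receives less than its demand in that round. Call $j$ *active* if $q_{j,t}>0$ for some $t\in I$. Summing (19) over $I$ gives
$$
\sum_{j\text{ active}}\big(y_{j,\tau}(u)-l_{j,\tau}\big)^+\le\Gamma+V+20\Sigma\le20B .
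$$
We modify $u$ by moving these surpluses to the coordinates $0$ of their senders. The new $u$ still minimizes $F_\tau$. It satisfies $y_{j,\tau}(u)\le l_{j,\tau}$ for every active $j$, and $\sum_id_{i,\tau}\|u_i-x_{i,\tau}\|_1\le41B$. We keep the value of $B$ unchanged.

Let $\delta_{i,t}(j)=d_{i,t}|u_i(j)-w_{i,t}(j)|$. By Lemma 1, $\sum_{i,j}\delta_{i,\tau}(j)\le42B$ and $\sum_{i,j}|\dot\delta_{i,t}(j)|\le17S_t+2v_t$. Hence
$$
\sum_{t\in I}\sum_{i,j}|\dot\delta_{i,t}(j)|\le17B,\qquad \max_{t_0\le t\le t_1}\sum_{i,j}\delta_{i,t}(j)\le59B.\tag{20}
$$
We also use summation by parts: if $\phi_t\ge0$ and $g_t\in[0,\ell]$, then
$$
\sum_{t\in I}\phi_t(g_t-g_{t+1})\le\ell\Big(\phi_{t_0+1}+\sum_{t\in I}|\dot\phi_t|\Big).\tag{21}
$$

**Step 2: Price oscillations.** For $j\in\mathcal N$, let $\bar\delta_{j,t}=\sum_i\delta_{i,t}(j)$ and $\phi_{j,t}=\min\{\bar\delta_{j,t},2l_{j,t}\}$. Suppose that $t\in I$ and $q_{j,t}>0$. Then $j$ is active, and $y_{j,t}\le l_{j,t}+|\dot y_{j,t}|+|\dot l_{j,t}|$. Consequently,
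$$
\bar\delta_{j,t}\le y_{j,t}(u)+y_{j,t}(w_t)\le2l_{j,t}+\zeta_{j,t},
$$
where
$$
\zeta_{j,t}=|y_{j,t}(u)-y_{j,\tau}(u)|+|l_{j,t}-l_{j,\tau}|+|y_{j,t}(w_t)-y_{j,t}|+|\dot y_{j,t}|+|\dot l_{j,t}| .
$$
Since $q_{j,t}\le1$, in all cases $q_{j,t}\bar\delta_{j,t}\le q_{j,t}\phi_{j,t}+\zeta_{j,t}$. By Lemma 1 and (19), $\sum_j\zeta_{j,t}\le V+v_t+21S_t$.

Equation (11) implies
$$
\frac{\beta_{j,t+1}}{\beta_{j,t}}\ge\Big(1+\frac{q_{j,t}}8\Big)\Big(1-\frac{\beta_{j,t}+\rho}8\Big).
$$
We take logarithms, using $\ln(1+q/8)\ge q/9$ for $q\in[0,1]$ and $\ln(1-z)\ge-2z$ for $z\in[0,\frac12]$. With $g_{j,t}=\ln(2/\beta_{j,t})\in[0,\ell]$, this gives
$$
q_{j,t}\le9(g_{j,t}-g_{j,t+1})+3(\beta_{j,t}+\rho).
$$
Multiply by $\phi_{j,t}$ and sum over $j$ and $t\in I$. Since $|\dot\phi_{j,t}|\le\sum_i|\dot\delta_{i,t}(j)|+2|\dot l_{j,t}|$, the first term contributes at most $C\ell B$ by (20) and (21). The term with $\beta_{j,t}$ contributes at most $6\Sigma$, because $\phi_{j,t}\le2l_{j,t}$. The term with $\rho$ contributes at most $177B$, because $\rho k\le1$. Therefore,
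$$
\sum_{t\in I}\sum_jq_{j,t}\bar\delta_{j,t}\le C(\ell B+kV).\tag{22}
$$

**Step 3: Momentum resets.** Equation (10) implies $a_{t+1}/a_t\ge(1+\chi_t)(1-\gamma_t)$. With $g_{i,t}(j)=\ln(2/a_{i,t}(j))\in[0,\ell]$, taking logarithms gives
$$
\chi_{i,t}(j)\le2\big(g_{i,t}(j)-g_{i,t+1}(j)\big)+\tfrac12\big(q_{j,t}+A_{i,t}+\rho\big).
$$
Multiply by $\delta_{i,t}(j)$ and sum. The first term is bounded by (20) and (21), and the term with $q_{j,t}$ by (22). For the remaining terms, use $\sum_{i,j}A_{i,t}\delta_{i,t}(j)\le2S_t$, (20), and $\rho k\le1$. We obtain
$$
\sum_{t\in I}\sum_{i,j}\chi_{i,t}(j)\,\delta_{i,t}(j)\le C(\ell B+kV).\tag{23}
$$

**Step 4: Linearized regret.** At node $i$, let $\psi_t=\langle m_t,u_i-w_t\rangle$. By (16) and Lemma 1,
$$
\begin{aligned}
\langle p_t,u_i-x_t\rangle&\le A_t+\langle\pi_t-m_{t-1},u_i-w_t\rangle\\
&=A_t+\dot\psi_t+\langle m_{t-1},\dot w_t\rangle+\langle\pi_t-m_t,u_i-w_t\rangle\\
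&\le\dot\psi_t+137A_t+17\sum_j\chi_t(j)\,|u_i(j)-w_t(j)| .
\end{aligned}
$$
We have $|\psi_{i,t}|\le16$, and $\sum_id_{i,t}|\psi_{i,t}|\le8\cdot59B$ by (20). Summation by parts thus gives $\sum_{t\in I}\sum_id_{i,t}\dot\psi_{i,t}\le CB$. Together with (23), this yields
$$
\sum_{t\in I}\sum_id_{i,t}\langle p_t,u_i-x_{i,t}\rangle\le C(\ell B+kV).\tag{24}
$$

**Step 5: Excess.** By Lemma 3, $(l_{j,t}-y_{j,t})^+\le p_{j,t}(l_{j,t}-y_{j,t})+b_{j,t}/2$. Also, $(l_{j,t}-y_{j,t}(u))^+\ge p_{j,t}(l_{j,t}-y_{j,t}(u))$. Hence
$$
F_t(x_t)-F_t(u)\le\sum_id_{i,t}\langle p_t,u_i-x_{i,t}\rangle+S_t/2 .
$$
By (5), $F_t(u)-F_t^*\le2V$ for $t\in I$. Summing over $I$ and applying (24) completes the proof. ∎

**Lemma 6 (Distance to an optimum).** For every round $t$ and every joint action $x$, some minimizer $u$ of $F_t$ satisfies
$$
\sum_id_{i,t}\|u_i-x_i\|_1\le2N\big(F_t(x)-F_t^*\big).
$$

*Proof.* We omit $t$ and write $E=F(x)-F^*$. Form a flow network with a producer copy and a consumer copy of every node. The source feeds producer $i$ with capacity $d_i$. Producer $i$ has an uncapacitated arc to each consumer $j\in\tilde{\mathcal N}_i$. Consumer $j$ feeds the sink with capacity $l_j$. The maximum flow value is $\|l\|_1-F^*$.

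Scaling down the transfers to oversupplied nodes gives a flow $f$ of value $\|l\|_1-F(x)$ with $f_{ij}\le d_ix_i(j)$. Augmenting along shortest residual paths, by a total amount $E$, produces a maximum flow $f^*$. Each such path is simple, so it increases the flow on at most $N$ producer-to-consumer arcs. Thus $\sum_{i,j}(f_{ij}^*-d_ix_i(j))^+\le NE$.

Put $f^*_{i0}=0$. Since $\sum_jf^*_{ij}\le d_i$, node $i$ can fill each deficit $(f^*_{ij}-d_ix_i(j))^+$ from the coordinates on which $d_ix_i(j)$ exceeds $f^*_{ij}$. The resulting shares satisfy $d_iu_i(j)\ge f^*_{ij}$, so $u$ is optimal. The total amount moved is at most $NE$, which proves the claim. ∎

### B. Proof of Proposition 1

Take the path $1-2-3-4$ with unit demands and generation $(2,1,1,0)$. Let every node keep its generation. Nodes 1 and 2 have zero loss, and node 4 has nothing to allocate. For every action of node 3, we have $s_2=1$ and $s_3+s_4\le1$, and its current action attains equality. Thus every node minimizes its own loss, while $F_t(x_t)=1$. If nodes 1, 2, and 3 each send one unit to the right, all demands are met. Hence $F_t^*=0$. ∎

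### C. Proof of Theorem 1

We prove the bounds for $J_t$, which dominates $E_t$ by (18). We first show that, for $t_0\ge1$ and $1\le k=t_1-t_0\le K$,
$$
J_{t_1}\le\tfrac14J_{t_0}+C\big(\ell^2M/k+V(t_0,t_1)\big).\tag{25}
$$
For $k<\ell$, this follows from (18). Let $k\ge\ell$. We use the notation of Lemma 5 with any admissible $\tau$ and $u$, so that $\Gamma\le2M$. Put $\tilde V=\tilde V(t_0,t_1)$ and $G=J_{t_0}+200\tilde V$.

Lemma 4 and the Cauchy–Schwarz inequality give $\Sigma\le\sqrt{8kMG}$. Lemma 4 also gives $J_{t_1}\le J_t+200\tilde V$ for every $t\in I$. Averaging over $I$ and applying (18) and Lemma 5, we find
$$
\begin{aligned}
J_{t_1}&\le\frac1k\Big(\sum_{t\in I}E_t+98\Sigma\Big)+200\tilde V\\
&\le C\ell\Big(\frac Mk+\sqrt{\frac{MG}k}\Big)+C\tilde V\le\frac G4+C\Big(\frac{\ell^2M}k+\tilde V\Big).
\end{aligned}
$$
Since $k\epsilon\le1/k$, this proves (25).

Now fix $t$ and $k\le\min\{t,K\}$, and choose $n$ with $2^n\le k<2^{n+1}$. Starting from round $t-2^n+1\ge1$, apply (25) to consecutive windows of lengths $1,2,\dots,2^{n-1}$. The last window ends at $t$. Therefore,
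$$
\begin{aligned}
J_t&\le\frac{197M}{4^n}+C\sum_{r=0}^{n-1}\frac{\ell^2M}{4^{n-1-r}\,2^r}+CV(t-k,t)\\
&\le C\big(\ell^2M/k+V(t-k,t)\big).
\end{aligned}\tag{26}
$$
This proves (12).

For $k\le K$, apply (26) in each round with window length $\min\{k,t\}$. Each $v_t$ is counted at most $k$ times, and $\sum_{t\le T}1/t\le\ell$. Hence
$$
\sum_{t=1}^TJ_t\le C\big(\ell^3M+\ell^2MT/k+kV_T\big).\tag{27}
$$
Let $k^*=\min\{T,\lceil\ell\sqrt{MT/V_T}\rceil\}$, with $k^*=T$ if $V_T=0$. Note that $\ell\sqrt{MT/V_T}\ge1$. Whenever $k^*\le K$, and in particular for $K=T$, inequality (27) gives
$$
\sum_{t=1}^TJ_t\le C\big(\ell^3M+\ell\sqrt{MTV_T}\big).\tag{28}
$$
This proves (13). ∎

### D. Proof of Theorem 2

Set $C_0=4C_1$. If $V_T>0$ and $\sqrt{MTV_T}\le NV_T$, then $k^*\le K$, so (28) applies. Since $K\le 2C_0\ell N$, it remains to prove
$$
\sum_{t=1}^TJ_t\le C\big(\ell^3M+\ell KV_T\big).\tag{29}
$$
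If $T\le2K$, this follows from (27) with $k=K$. Assume $T>2K$, so that $K\ge4C_1\ell N$.

By (26) with $k=t$, the first $K$ rounds contribute at most $C(\ell^3M+KV_T)$, and $J_K\le C(\ell^2M/K+V_T)$. Since $KT\epsilon\le1$, Lemma 4 gives
$$
\sum_{t=K}^TS_t\le8K\big(J_K+200\tilde V(K,T)\big)\le C\big(\ell^2M+KV_T\big).\tag{30}
$$

Cover $\{K+1,\dots,T\}$ by subintervals of length exactly $K$ so that each round lies in at most two of them. In each such window $I$, let $\tau$ be a round with the smallest excess, and choose $u$ by Lemma 6. Then
$$
C_1\ell\,\Gamma\le2C_1\ell NE_\tau\le\frac{2C_1\ell N}K\sum_{t\in I}E_t\le\frac12\sum_{t\in I}E_t .
$$
This term can be absorbed into the left side of Lemma 5. Because $\ell\le K$, we obtain $\sum_{t\in I}E_t\le C(\ell\Sigma+KV)$. Summing over the windows and using (18) and (30) proves (29). ∎

### E. Proof of Corollary 1

By Lemma 1 and (18), the ramping in round $t$ is at most $v_t+20S_t\le v_t+20J_t$. Appendices C and D bound $\sum_tJ_t$ by the right sides of (13) and (14), respectively. Finally, $V_T\le\min\{\sqrt{2MTV_T},NV_T\}$. ∎

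### F. Proof of Theorem 3

Let $1\le k\le D/7$ be an integer. Since $4k+3\le D$, the graph contains a shortest path with $n=4k+4$ nodes, which we label $1,\dots,n$. All other nodes have zero generation and demand.

Let $\lambda=M/(2n)\ge M/(16k)$ and $0\le\sigma\le\lambda$. Every node on the path has demand $\lambda$, and every interior node generates $\lambda$. The endpoints generate
$$
d_{1,t}=\lambda+\sigma\xi_t,\qquad d_{n,t}=\lambda-\sigma\xi_t .
$$
The sign $\xi_t\in\{-1,1\}$ is constant on consecutive blocks of $k$ rounds. It is drawn uniformly and independently for each block. Assumption 1 holds, and $V_T\le4\sigma T/k$. Moreover, $F_t^*=0$: every path node other than the deficient endpoint can send $\sigma$ of its own generation one hop toward that endpoint.

Let $\varphi_t$ be the net transfer from node $2k+2$ to node $2k+3$. A shortest path has no chords, so this is the only exchange between the two halves of the path. Nodes outside the path have nothing to send. The left half therefore lacks at least $(\varphi_t-\sigma\xi_t)^+$, and the right half lacks at least $(\sigma\xi_t-\varphi_t)^+$. Hence
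$$
E_t\ge|\varphi_t-\sigma\xi_t| .
$$

Both middle nodes are at distance at least $2k+1$ from both endpoints. By Definition 1, $\varphi_t$ depends only on the seed and on the signs of rounds $t'\le t-k$. Those rounds belong to earlier blocks. Thus $\varphi_t$ is independent of $\xi_t$, and $\mathbb E[E_t]\ge\sigma$.

For $V>0$, choose
$$
k=\big\lfloor\min\{\sqrt{MT/V},D/7\}\big\rfloor\ge1,\qquad \sigma=\frac{kV}{16T}.
$$
Then $\sigma\le M/(16k)\le\lambda$ and $V_T\le V$. Consequently,
$$
\mathbb E[R_T]\ge\frac{kV}{16}\ge\frac1{224}\min\{\sqrt{MTV},DV\}.
$$

For the additive term, take $k=1$ and $\sigma=M/16$, and keep the first sign for all rounds. Then $V_T=0$, and the same argument gives $\mathbb E[R_T]\ge\mathbb E[E_1]\ge M/16$.

In each construction, some fixed sign sequence attains at least the average regret. Taking the larger of the two bounds proves (15). ∎

### G. Proof of Corollary 2

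For the first claim, Theorem 3 gives the lower bound, and (13) gives the upper bound $\tilde{\mathcal O}(M+\sqrt{MTV})$. The condition $V\ge MT/D^2$ implies $\sqrt{MTV}\le DV$.

To obtain $\tilde{\mathcal O}(M+DV)$, run STIS with $K=T$ for the first $\min\{D,T\}$ rounds. By (12) with $k=t$, these rounds cost at most $C(\ell^3M+DV)$. In each later round, a local policy knows all data of round $t-D$ at every node. Let all nodes play their parts of the same minimizer of $F_{t-D}$, selected by a fixed rule. By (5), $E_t\le2V(t-D,t)$, and these terms sum to at most $2DV$.

For the second claim, Theorem 2 gives the upper bound using only satisfaction feedback. Theorem 3, applied to the path on $N$ nodes, gives the lower bound for all local policies. ∎
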